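# Limits of Optimal Learning of Chain Graphs with Restricted Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meek's conjecture implies that two nested graphical models can be joined by models that grow one edge at a time. It holds for directed and acyclic graphs (Chickering, 2002) and for chain graphs (Peña, 2011a). We prove that these are the only two cases among the classes of chain graphs defined by a hereditary restriction on the components. For instance, the conjecture fails if the components must be trees, planar, chordal, complete, or of size at most $k$ for some $k\ge2$. On $n$ nodes, it fails even if each step may add $o(n)$ edges. As a consequence, a search that moves between nested models of such a class can stop at an almost complete graph although the true graph has $O(n)$ edges. If the restriction bounds the clique size, the true graph can be a polytree. Finally, we show that joining chain graphs whose components have at most $k\ge2$ nodes requires components of exactly $2k$ nodes in the worst case.

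## 1. Preliminaries

We follow the terminology of Peña (2011a), so chain graphs have the Lauritzen–Wermuth–Frydenberg interpretation. Graphs are finite, and two distinct nodes are joined by at most one edge, directed or undirected. We write $|G|$ for the number of edges of $G$, and $G[S]$ for the subgraph induced by $S$. For sets of nodes $S$ and $T$, the notation $S\to T$ stands for all the edges $a\to b$ with $a\in S$ and $b\in T$. A parent of $T$ is a node $a$ with $a\to b$ for some $b\in T$.

A route is a sequence of nodes in which consecutive nodes are adjacent. A path is a route without repeated nodes. It is chordless if only consecutive nodes are adjacent. A route is descending if each of its edges is undirected or points forward, and then its last node is a descendant of its first.

A chain is an ordered partition of the nodes into blocks. A graph is consistent with a chain if its undirected edges lie within blocks and its directed edges point to later blocks. A graph that is consistent with some chain is a chain graph (CG). Thus, if $a\to b$ is in a CG, then $a$ is not a descendant of $b$. The components of a CG are the node sets of the connected components of its undirected part. Each of them induces an undirected graph. A directed and acyclic graph (DAG) is a CG whose components are singletons. A polytree is a DAG whose adjacencies form a tree.

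The sections of a route are its maximal undirected subroutes. A section is a collider section if the route has an edge pointing into it on each side. A route is $Z$-active if its collider sections meet $Z$ and its other sections do not. For disjoint sets $S,T,Z$, we say that $Z$ separates $S$ and $T$ if no $Z$-active route joins them. The set of these separation statements for a CG $G$ is denoted by $I(G)$. If $I(F)\subseteq I(G)$, then $F$ is an independence (I) map of $I(G)$. Two CGs $F$ and $F'$ are *nested* if $I(F)\subseteq I(F')$ or $I(F')\subseteq I(F)$, and *equivalent* if both inclusions hold.

A complex is a chordless path $a\to z_1-\dots-z_j\leftarrow b$ with $j\ge1$. Two CGs are equivalent if and only if they have the same adjacencies and the same complexes (Frydenberg, 1990).

We use three operations on CGs.

- **Adding an edge**, provided that the result is a CG. This creates no new separation.
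- **Splitting** a component into two connected sets $S$ and $T$, which directs the edges between them towards $T$. Let $N$ be the set of nodes of $S$ adjacent to $T$. The split is feasible if $N$ is complete and every parent of $T$ is a parent of every node of $N$.
- **Merging** two components $S$ and $T$, where the set $N$ of parents of $T$ in $S$ is non-empty. This makes the edges from $S$ to $T$ undirected. The merging is feasible if $N$ is complete and every parent of $T$ outside $S$ is a parent of every node of $N$.

A feasible split or merging produces an equivalent CG (Studený et al., 2009, Lemma 5 and Corollary 9).

A class $\mathcal K$ of undirected graphs is *hereditary* if it contains the one-node graph and is closed under isomorphism and induced subgraphs. We denote by $CG(\mathcal K)$ the class of CGs $G$ such that $G[C]\in\mathcal K$ for every component $C$. If $\mathcal K$ does not contain the graph $a-b$, then $CG(\mathcal K)$ is the class of DAGs. If $\mathcal K$ contains all connected graphs, then $CG(\mathcal K)$ is the class of all CGs. We call every other hereditary class *intermediate*.

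## 2. Restriction of Meek's Conjecture to Subclasses of Chain Graphs

Let $I(H)\subseteq I(G)$. For DAGs, Meek (1997) conjectured and Chickering (2002, Theorem 4) proved that edge additions and covered edge reversals lead from $G$ to $H$ through DAGs. For CGs, Peña (2011a, Theorem 1) proved that edge additions, feasible splits and feasible mergings lead from $G$ to $H$ through CGs. Peña et al. (2014) based a learning algorithm on the latter result. Large or densely connected components are expensive to fit, so it is natural to ask whether the result survives when the components are restricted.

We say that a class of CGs *satisfies Meek's conjecture with step $r(n)$* if, for any two members $G$ and $H$ over the same $n$ nodes with $I(H)\subseteq I(G)$, the class contains a sequence $G=G_0,\dots,G_t=H$ with
$$I(G_{i+1})\subseteq I(G_i)\qquad\text{and}\qquad |G_{i+1}|-|G_i|\le r(n)\qquad\text{for all } i<t.$$
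This definition allows any change of graph that preserves equivalence, which only strengthens a negative result. By the two theorems above, DAGs and CGs satisfy the conjecture with step 1. We prove in this section that, for every intermediate $\mathcal K$, the class $CG(\mathcal K)$ needs a step at least linear in $n$.

The closest negative result that we know of is due to Peña (2012), who showed that the conjecture fails under the alternative Andersson–Madigan–Perlman interpretation of CGs. Nandy et al. (2018) showed that greedy search over DAGs can become inconsistent when the permitted adjacencies are restricted. Neither result concerns restrictions on components. For classes of undirected graphs, the conjecture with step 1 is known as sandwich monotonicity (see Heggernes et al., 2011). It holds for every class closed under edge removal, and for chordal graphs (Frydenberg and Lauritzen, 1989). So the failure proved here is not inherited from the undirected case.

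We first describe the construction. It has a node $v$ that comes after a set $L$ in $G$ and before $L$ in $H$. To change sides without many extra edges, $v$ must enter the component of $L$, and that component then leaves $\mathcal K$.

Fix an intermediate class $\mathcal K$ and an integer $r\ge1$, and let $m=6r+2$. We define an undirected graph $A$ whose nodes are partitioned into $L$, $M$ and $\{v\}$. The set $L$ is further partitioned into $L_1,\dots,L_p$ with $p\ge2$. There are two cases.

**Case 1.** *Some complete graph is not in $\mathcal K$.* Let $p\ge2$ be the number of nodes of the largest complete graph in $\mathcal K$. Let $A$ be complete with $p+1$ nodes, and let $v$ be one of them. The other nodes form the singletons $L_1,\dots,L_p$, and $M=\emptyset$.

**Case 2.** *All complete graphs are in $\mathcal K$.* A blow-up of an undirected graph replaces each node with a non-empty complete set of copies. Copies of different nodes are adjacent exactly when the originals are. Let $B$ be a connected graph with the fewest nodes among those that have a blow-up outside $\mathcal K$. It exists because $\mathcal K$ is intermediate, and it is not complete.

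Let $b_1$ and $b_2$ be two nodes at maximum distance in $B$. They are not adjacent. Removing $b_1$ leaves $B$ connected, because no shortest path from $b_2$ to a third node passes through $b_1$. Likewise, removing $b_2$ leaves $B$ connected. By the choice of $B$, all the blow-ups of these two smaller graphs are in $\mathcal K$.

For $s\ge1$ and $t\ge0$, let $B(s,t)$ have $t$ copies of $b_2$ and $s$ copies of every other node. Every blow-up of $B$ is an induced subgraph of some $B(s,t)$. So there is a least $t$ such that $B(s,t)\notin\mathcal K$ for some $s$, and $t\ge1$ by the previous paragraph. Fix these $s$ and $t$, which do not depend on $r$, and let
$$A=B(s+2m,\,t).$$
Let $L$ be the set of copies of $b_1$, let $v$ be one copy of $b_2$, and let $M$ consist of the remaining nodes. Set $p=2$, and partition $L$ into $L_1$ and $L_2$ with at least $m$ nodes each.

In both cases, we proceed as follows.

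- Write $R=M\cup\{v\}$, and fix a node $x_0\in L_1$.
- Let $M_1$ and $M_2$ be the two colour classes of a proper colouring of a spanning forest of $A[M]$, with one tree per connected component. Both are empty in Case 1.
- Take disjoint sets $W_1,\dots,W_p,U_1,U_2$ of $m$ new nodes each, which we call *groups*. Write $W=\bigcup_iW_i$ and $U=U_1\cup U_2$.
- Take a further set $Y=\{y_1,\dots,y_q\}$ of new nodes, where $q\ge0$ is arbitrary.

Figure 1 defines the graphs $G$ and $H$ over all these nodes.

| Edges | In $G$ | In $H$ |
|---|---|---|
| Edges of $A$ within $L$ | absent | undirected |
| Edges of $A$ within $M$ | undirected | undirected |
| Edges of $A$ between $L$ and $M$ | directed towards $M$ | undirected |
| Edges of $A$ between $L$ and $v$ | directed towards $v$ | directed away from $v$ |
| Edges of $A$ between $M$ and $v$ | undirected | directed away from $v$ |
| Between $W_i$ and $A$ | $W_i\to L_i$ | $W_i\to L_i\cup\{v\}$ |
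| Between $U_j$ and $A$ | $U_j\to M_j\cup\{v\}$ | $U_j\to M_j\cup L\cup\{v\}$ |
| With an end in $Y$ | $\{x_0\}\to Y$ | $W_1\to Y$, $\;Y\to\{x_0,v\}$, $\;y_i\to y_j$ for $i<j$ |

**Figure 1.** The graphs $G$ and $H$. They have no other edges.

We need some auxiliary results. The first two concern arbitrary CGs. For nodes $a$ and $b$ of a CG $F$, let $Z_F(a,b)$ be the set of nodes, other than $a$ and $b$, that have $a$ or $b$ as a descendant. The first lemma is standard (cf. Studený, 1997).

**Lemma 1.** *If $a$ and $b$ are not adjacent in a CG $F$, then $Z_F(a,b)$ separates them in $F$. Consequently, if $I(F)\subseteq I(F')$, then every adjacency of $F'$ is an adjacency of $F$.*

*Proof.* Suppose that a route from $a$ to $b$ is $Z_F(a,b)$-active. From each of its nodes, we can descend along the route to an end or to a collider section. So each of its nodes has $a$ or $b$ as a descendant. Hence every non-collider section is the single node $a$ or the single node $b$.

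Two collider sections are never consecutive, and $a$ and $b$ are not adjacent. The route therefore has a subroute $a\to z_1-\dots-z_j\leftarrow b$. This is impossible in a CG, because $z_1$ has $a$ or $b$ as a descendant. The second statement follows because no set separates two adjacent nodes. ∎

The next lemma extends a known condition on three-node paths in DAGs (Kočka et al., 2001, Section 5).

**Lemma 2.** *Let $F$ and $F'$ be nested CGs, and let $\rho$ be a chordless path in both. Then $\rho$ is a complex in $F$ if and only if it is a complex in $F'$.*

*Proof.* We may assume that $I(F')\subseteq I(F)$ and that $\rho$ has at least three nodes. Let $a$ and $b$ be its ends. By Lemma 1, $Z=Z_{F'}(a,b)$ separates $a$ and $b$ in both graphs.

If $\rho$ is a complex in $F$, then $Z$ contains no interior node of $\rho$. So the first and last edges of $\rho$ point inwards in $F'$, and some subpath of $\rho$ is a complex in $F'$.

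If $\rho$ is a complex in $F'$, then $Z$ contains no interior node of $\rho$ because $F'$ is a CG. As $\rho$ is not $Z$-active in $F$, it has a collider section in $F$. So some subpath of $\rho$ is a complex in $F$.

Both statements also apply to the subpaths of $\rho$. The lemma follows because no proper subpath of a complex is a complex. ∎

We now return to the construction.

**Lemma 3.** *The set $L$ is complete in $A$, and each of its nodes has a neighbour in $R$. The graphs $A[R]$ and $A[L\cup M]$ are connected and belong to $\mathcal K$. In Case 2, the following also hold for every set $S$ of at most $6r$ nodes.*

*(a) The nodes of $A$ outside $S$, together with all the copies of $b_2$, induce a graph outside $\mathcal K$.*

*(b) For each connected component $D$ of $A[M]$, the graph $A$ has a chordless path $x,z_1,\dots,z_j,v$ with $j\ge1$, $x\in L\setminus S$ and $z_1,\dots,z_j\in D\setminus S$.*

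*Proof.* Case 1 is immediate, so consider Case 2. The claims about $L$ hold because $b_1$ has a neighbour in $B$. The graph $A[R]$ is a blow-up of $B$ without $b_1$, so it is connected and in $\mathcal K$. The graph $A[L\cup M]$ is $B(s+2m,t-1)$, which is in $\mathcal K$ by the choice of $t$. It is connected because it is a blow-up of $B$, or of $B$ without $b_2$.

The graph in (a) contains $B(s,t)$ as an induced subgraph, so it is not in $\mathcal K$.

For (b), note that every neighbour of $b_2$ in $B$ has all its copies in $M$. So $D$ contains a copy of some node $d\notin\{b_1,b_2\}$. Let $D_0$ be the connected component of $d$ after removing $b_1$ and $b_2$ from $B$. All the copies of the nodes of $D_0$ lie in $D$. Since removing only one of $b_1$ and $b_2$ leaves $B$ connected, both have a neighbour in $D_0$. A shortest path from $b_1$ to $b_2$ with interior in $D_0$ is chordless. On this path, replace $b_2$ with $v$, and every other node with a copy outside $S$. ∎

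**Lemma 4.** *The graphs $G$ and $H$ belong to $CG(\mathcal K)$, and $I(H)\subsetneq I(G)$.*

*Proof.* The graph $G$ is consistent with the chain $W\cup U,\ L,\ R,\ Y$. The graph $H$ is consistent with the chain $W\cup U,\ \{y_1\},\dots,\{y_q\},\ \{v\},\ L\cup M$. Apart from $R$ in $G$ and $L\cup M$ in $H$, their components are singletons. So both graphs are in $CG(\mathcal K)$ by Lemma 3.

The following operations transform $G$ into $H$.

1. Add $W_1\to Y$, and add $y_i\to y_j$ for all $i<j$.
2. For $i=1,\dots,q$, reverse $x_0\to y_i$ by a merging followed by a split. Both are feasible because, just before the merging, the parents of $x_0$ are $W_1\cup\{y_1,\dots,y_{i-1}\}$, and the parents of $y_i$ are these nodes and $x_0$.
3. Make $L$ complete with undirected edges, and add $U\to L$. The graph remains consistent with the chain $W\cup U,\ \{y_1\},\dots,\{y_q\},\ L,\ R$.
4. Merge $L$ and $R$. The parents of $R$ are $L\cup U$, so the merging is feasible by the previous operation.
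5. Add $W\cup Y\to\{v\}$.
6. Split $L\cup R$ into $\{v\}$ and $L\cup M$. This is feasible because every parent of $L\cup M$ is now a parent of $v$.

Hence $I(H)\subseteq I(G)$. The inclusion is strict because $v$ is adjacent to $W$ in $H$ but not in $G$. ∎

By Figure 1, the pairs of nodes that are adjacent in $H$ but not in $G$ are of two kinds.

- A pair of the *first kind* consists of a node of $L$ and another node of $L\cup U$.
- A pair of the *second kind* consists of $v$ and a node of $W\cup Y$, or of a node of $Y$ and another node of $W_1\cup Y$.

**Lemma 5.** *Let $F$ be an I map of $I(G)$.*

*(a) A pair $a,b$ of the first kind is adjacent in $F$ if $v\in Z_F(a,b)$.*

*(b) A pair $a,b$ of the second kind is adjacent in $F$ if $Z_F(a,b)$ is disjoint from $L\cup M$.*

*Proof.* By Lemma 1, it suffices to find a $Z_F(a,b)$-active route between $a$ and $b$ in $G$.

In (a), both nodes are parents of the component $R$ of $G$. So they are joined by a route whose interior is a single collider section through $v$.

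For (b), note that every $x\in L$ has a descending path to $v$ in $G$ with interior in $M$. Prefixing such a path with $w\to x$ or $y\leftarrow x_0$ handles the pairs that contain $v$. For the other pairs, use $w\to x_0\to y$ or $y\leftarrow x_0\to y'$. These routes have no collider sections, and their interiors lie in $L\cup M$. ∎

We say that a CG $F$ *extends* $H$ if the nodes of $Y$ are pairwise adjacent in $F$, and every edge of $H$ not within $Y$ is in $F$ with the same type and direction.

**Lemma 6.** *If $F$ extends $H$, then $I(F)\subseteq I(H)$.*

*Proof.* Remove from $F$ the edges between nodes that are not adjacent in $H$. The resulting CG $F^-$ satisfies $I(F)\subseteq I(F^-)$, has the adjacencies of $H$, and differs from $H$ only within $Y$. It suffices to show that no complex of $F^-$ or $H$ uses an edge within $Y$, for then the two graphs are equivalent.

Such a complex would have its interior in $Y$ and its ends in $Y\cup W_1$. At least two of its nodes would be in $Y$, and each of them would be adjacent to all its other nodes. This is impossible for a chordless path with at least three nodes. ∎

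The next lemma is the core of the argument.

**Lemma 7.** *Let $F$ extend $H$, with $|F|\le|H|+r$. Let $F'\in CG(\mathcal K)$ be an I map of $I(G)$ such that $F$ and $F'$ are nested and $|H|-r\le|F'|\le|H|+r$. Then $F'$ extends $H$.*

*Proof.* Consider the pairs of nodes that are adjacent in some but not all of $H$, $F$ and $F'$. If $I(F')\subseteq I(F)$, then there are $|F'|-|H|\le r$ of them by Lemma 1. Otherwise, $F$ has all the adjacencies of $H$ and $F'$, so there are at most
$$(|F|-|H|)+(|F|-|F'|)\le3r$$
of them. Let $S$ be the set of nodes in these pairs, so $S$ has at most $6r$ nodes.

Call a node *clean* if it is not in $S$. A clean node is adjacent to the same nodes in all three graphs, and every group has at least two clean nodes. Note also that $F'$ has all the adjacencies of $G$, by Lemma 1. We proceed in five steps.

**Step 1.** *Let $a\to b$ be an edge of $H$ that does not leave $v$ and is not within $Y$. If $a$ and $b$ are adjacent in $F'$, then $a\to b$ is in $F'$.*

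If $a$ belongs to a group, let $a'\ne a$ be a clean node of that group. Otherwise $a\in Y$ and $b\in\{x_0,v\}$, and we let $a'$ be a clean node of $U$. Either way, $a\to b\leftarrow a'$ is a complex of $F$ and a chordless path of $F'$. The claim follows from Lemma 2.

In particular, $F'$ contains $W_i\to L_i$ for all $i$, the edges $Y\to\{x_0\}$, and $w\to v$ for every clean $w\in W$.

**Step 2.** *Let $\pi$ be a path $x,z_1,\dots,z_j,v$ of $A$, with $j\ge0$, $x\in L$ and $z_1,\dots,z_j\in M$, that is chordless in both $F$ and $F'$. Then $x$ is a descendant of $v$ in $F'$. If $j\ge1$, then $x-z_1$ is in $F'$.*

Since $p\ge2$, some clean $w\in W$ is not adjacent to $x$. Appending $w$ to $\pi$ gives a path that is chordless in both graphs. In $F$, it reads
$$x-z_1-\dots-z_j\leftarrow v\leftarrow w,$$
and it contains no complex. By Lemma 2, it contains no complex in $F'$ either. Since $w\to v$ is in $F'$, no edge of $\pi$ points towards the end $v$ in $F'$. So $\pi$ is descending from $v$ to $x$ in $F'$.

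Let $j\ge1$, and take a clean $w'\in W$ adjacent to $x$. The path $w',x,z_1$ is chordless in both graphs, and it is not a complex in $F$. Since $w'\to x$ is in $F'$, Lemma 2 rules out $z_1\to x$. So $x-z_1$ is in $F'$.

**Step 3.** *The set $L\cup M$ lies in one component $K$ of $F'$, and the nodes of $K$ are descendants of $v$ in $F'$.*

Let $x$ and $x'$ be adjacent in both $A$ and $F'$. Assume that they lie in different sets among $L_1,\dots,L_p$, or that one lies in $M_1$ and the other in $M_2$. Take clean nodes $w$ and $w'$ from the two corresponding groups. Then $w\to x-x'\leftarrow w'$ is a complex of $F$ and a chordless path of $F'$. By Lemma 2,
$$x-x'\text{ is in }F'.\tag{1}$$

In Case 1, Step 2 applies to the path $x,v$ for every $x\in L$. So all the nodes of $L$ are descendants of $v$ in $F'$. They are then pairwise adjacent in $F'$ by Lemma 5(a), and they lie in one component by (1).

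In Case 2, each of $L_1$ and $L_2$ has a clean node, which is adjacent in $F'$ to the rest of $L$. By (1), $L$ lies in one component $K$. Let $D$ be a connected component of $A[M]$. Its edges are adjacencies of $G$, and thus of $F'$. By (1) and the choice of $M_1$ and $M_2$, the set $D$ lies in one component of $F'$. Now take the path given by Lemma 3(b). All its nodes other than $v$ are clean, so it is chordless in $F$ and $F'$. Step 2 shows that $D\subseteq K$ and that the nodes of $K$ are descendants of $v$. Since $M\neq\emptyset$, there is at least one such $D$, and the claim follows.

By Step 3 and Lemma 5(a), all the pairs of the first kind are adjacent in $F'$.

**Step 4.** *The node $v$ is not in $K$.*

Suppose that it is. Then $K$ contains all the nodes of $A$. In Case 1, they induce in $F'$ the complete graph $A$, which is not in $\mathcal K$. In Case 2, the copies of $b_2$ are pairwise adjacent in $G$, and thus in $F'$. Hence $F'$ and $A$ induce the same graph on the set in Lemma 3(a), and this graph is not in $\mathcal K$. In both cases, $F'[K]\notin\mathcal K$ because $\mathcal K$ is hereditary. This contradicts $F'\in CG(\mathcal K)$.

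By Steps 3 and 4, every edge of $F'$ between $v$ and $K$ is directed away from $v$. These edges include all the edges of $A$ at $v$, which are adjacencies of $G$.

**Step 5.** *All the pairs of the second kind are adjacent in $F'$.*

By Steps 1 and 4, every node of $W\cup Y\cup\{v\}$ is a parent of $K$ in $F'$. So none of them is a descendant of a node of $K$. For a pair $a,b$ of the second kind, $Z_{F'}(a,b)$ is therefore disjoint from $K\supseteq L\cup M$, and Lemma 5(b) applies.

We have shown that $F'$ has all the adjacencies of $H$. Steps 1, 3 and 4 show that the edges of $H$ not within $Y$ have the same type and direction in $F'$. ∎

We can now state the two main results. An *$r$-move* goes from one member of $CG(\mathcal K)$ to another, where the two graphs are nested and their numbers of edges differ by at most $r$. Edge additions, edge removals, feasible splits and feasible mergings that stay in the class are 1-moves.

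**Theorem 1.** *For every intermediate class $\mathcal K$, there is an integer $c$ with the following property. For all integers $r\ge1$ and $n\ge cr$, there are $G,H\in CG(\mathcal K)$ over $n$ nodes with $I(H)\subsetneq I(G)$ such that:*

*(i) $|G|\le n+(cr)^2$ and $|H|\ge\binom{n-cr}{2}$. If some complete graph is not in $\mathcal K$, then $G$ is a polytree.*

*(ii) If a sequence of $r$-moves starts at $H$ and visits only I maps of $I(G)$ with at most $|H|+r$ edges, then every graph $F$ that it visits satisfies $I(F)\subseteq I(H)$.*

*Proof.* Take $G$ and $H$ from Figure 1. By Lemma 4, they are in $CG(\mathcal K)$ and $I(H)\subsetneq I(G)$. Since $m\le8r$, there are at most $cr$ nodes outside $Y$, for some $c$ that depends only on $\mathcal K$. Choose $q$ so that there are $n$ nodes in total.

Each node of $Y$ has one edge in $G$, whereas the nodes of $Y$ are pairwise adjacent in $H$. This gives the bounds in (i). In Case 1, $G$ consists of the star $L\to\{v\}$ with leaves attached by directed edges, so it is a polytree.

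For (ii), we show by induction that every visited graph extends $H$. This holds for $H$. If it holds for $F$, then $|F|\ge|H|$. So the next graph has at least $|H|-r$ edges, and it extends $H$ by Lemma 7. Now apply Lemma 6. ∎

**Theorem 2.** *For a hereditary class $\mathcal K$, the following are equivalent.*

*(i) $CG(\mathcal K)$ satisfies Meek's conjecture with step 1.*

*(ii) $CG(\mathcal K)$ satisfies Meek's conjecture with some step $r(n)=o(n)$.*

*(iii) $CG(\mathcal K)$ is the class of all DAGs or the class of all CGs.*

*Proof.* Statement (iii) implies (i) by Chickering (2002, Theorem 4) and Peña (2011a, Theorem 1), and (i) clearly implies (ii).

If (iii) fails, then $\mathcal K$ is intermediate. For any $n\ge c$, apply Theorem 1 with $r=\lfloor n/c\rfloor$. A sequence from $G$ to $H$ with step $r$, read backwards, would meet the conditions of Theorem 1(ii). This would give $I(G)\subseteq I(H)$, a contradiction. So any valid step exceeds $\lfloor n/c\rfloor$, and (ii) fails. ∎

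Theorem 1 has a direct consequence for learning. Let $P$ be a regular Gaussian distribution with mean zero whose independences are exactly $I(G)$. Such a distribution exists for every CG (Peña, 2011b).

**Corollary 1.** *Let $G$ and $H$ be as in Theorem 1, and score CGs by the Bayesian information criterion (BIC) on an independent sample from $P$. The following hold with probability tending to one as the sample grows.*

*(i) No $r$-move from $H$ improves the score. Moreover, every sequence of $r$-moves from $H$ to a better graph visits a graph that is not an I map of $I(G)$ or has more than $|H|+r$ edges.*

*(ii) If $\mathcal K$ is closed under edge removal, then $H$ can be reached from the empty graph by single edge additions within $CG(\mathcal K)$, each of which improves the score.*

*Proof.* Equivalent CGs have the same BIC. With probability tending to one, BIC prefers the I maps of $I(G)$ to all other CGs and, among the I maps, it prefers those with fewer edges (Haughton, 1988). If $I(F)\subseteq I(H)$, then by Lemmas 1 and 2 either $|F|>|H|$ or $F$ is equivalent to $H$. So (i) follows from Theorem 1(ii).

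In (ii), every graph obtained from $H$ by removing edges is in $CG(\mathcal K)$. By Theorem 1(ii) and Lemma 1, removing one edge from $H$ never gives an I map of $I(G)$. Hence removing several edges does not either.

Parametrize the Gaussian model of $H$ by the canonical parameters of each component given its parents. These are the conditional precision matrix and its product with the matrix of regression coefficients. There is one parameter per node and one per edge, and removing an edge sets its parameter to zero (Lauritzen and Wermuth, 1989). The expected log-likelihood under $P$ is concave in these parameters. It attains a maximum on the model of every subgraph because $P$ is regular, and its overall maximum is attained only at $P$.

Let $F$ be obtained from $H$ by removing at least one edge. The maximizer for $F$ is not $P$. By concavity, the partial derivative at this maximizer is non-zero for some edge of $H$ missing from $F$. Adding that edge strictly increases the maximum, so it improves BIC with probability tending to one. Repeating this argument from the empty graph proves (ii). ∎

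Thus, under the assumption in (ii), consider a search that starts at the empty graph and chooses uniformly among the improving $r$-moves, in the spirit of Nielsen et al. (2003). It stops at $H$ with a probability that stays bounded away from zero as the sample grows. For $r=o(n)$, the graph $H$ has $(1-o(1))\binom n2$ edges, while the true graph is a polytree. The corollary does not claim that every search reaches $H$, and it does not cover moves between models that are not nested.

## 3. Relaxation of Meek's Conjecture for Components of Bounded Size

Let $CG_k$ denote the class of CGs whose components have at most $k$ nodes. For $k\ge2$, Theorem 2 leaves two ways of joining nested members of $CG_k$: we may allow larger components along the way, or we may allow steps of linear size. We show that both work, and we determine how large the components must be. The lower bound comes first.

**Lemma 8.** *Let $k\ge2$ and $n\ge2k+2$. There are $G,H\in CG_k$ over $n$ nodes with $I(H)\subsetneq I(G)$ such that every CG $F$ with*
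$$I(H)\subseteq I(F)\subseteq I(G)\qquad\text{and}\qquad0<|F|-|G|<n-2k$$
*has a component with at least $2k$ nodes.*

*Proof.* Let $L=\{x_1,\dots,x_k\}$ and $Q=\{q_1,\dots,q_k\}$. Partition the set $W$ of the remaining $n-2k$ nodes into non-empty sets $W_1$ and $W_2$. In both graphs, $L$ and $Q$ are complete components, and both graphs contain $W_1\to\{x_1\}$ and $W_2\to L\setminus\{x_1\}$. The other edges are as follows.

- The graph $G$ contains $x_i\to q_i$ for all $i$.
- The graph $H$ contains $q_i\to x_i$ for all $i$, and $W\to Q$.

We obtain $H$ from $G$ by merging $L$ and $Q$, adding $W\to Q$, and splitting $L\cup Q$ into $Q$ and $L$. The merging and the split are feasible, so $I(H)\subsetneq I(G)$.

Let $F$ be as in the statement. By Lemma 1, its adjacencies lie between those of $G$ and those of $H$. By Lemma 2, it has the complexes $w_1\to x_1-x_j\leftarrow w_2$ for all $w_1\in W_1$, $w_2\in W_2$ and $j\ge2$. So $L$ lies in one component $K$ of $F$, and every node of $W$ is a parent of $K$.

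Suppose that $q_i\to x_i$ is in $F$. Since $|F|-|G|<n-2k$, some $w\in W$ is not adjacent to $q_i$ in $F$. Both nodes are parents of $K$, so $Z_F(w,q_i)$ is disjoint from $L$. However, $G$ has a descending path from $w$ to $q_i$ with interior in $L$. This contradicts Lemma 1 and $I(F)\subseteq I(G)$. Thus $F$ contains $x_i\to q_i$ or $x_i-q_i$ for every $i$, and all the nodes of $Q$ are descendants of those of $K$.

Suppose next that $q_i\to q_j$ is in $F$. The path $x_j,q_j,q_i$ is chordless in $G$ and $F$, and it is not a complex in $G$. So $x_j-q_j$ is in $F$ by Lemma 2. Then $q_j\in K$, and $q_i$ is a descendant of $q_j$, which is impossible. Hence all the edges within $Q$ are undirected in $F$.

Suppose finally that the component containing $Q$ is not $K$. Then $x_i\to q_i$ is in $F$ for all $i$. Since $|F|>|G|$, some $w\in W$ is adjacent to some $q_j$ in $F$. The edge is $w\to q_j$, because $w$ is a parent of $K$. Choose $x_i$ not adjacent to $w$ in $H$. The set $Z_H(w,x_i)$ contains $Q$, and it separates $w$ and $x_i$ in $H$. Yet it activates in $F$ the route $w\to q_j-q_i\leftarrow x_i$, or $w\to q_i\leftarrow x_i$ if $i=j$. This contradicts $I(H)\subseteq I(F)$. Hence $L\cup Q\subseteq K$. ∎

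The matching upper bound comes from running the algorithm of Peña (2011a) with a suitable chain.

**Theorem 3.** *Let $k\ge2$.*

*(i) If $G,H\in CG_k$ and $I(H)\subseteq I(G)$, then edge additions, feasible splits and feasible mergings lead from $G$ to $H$ within $CG_{2k}$.*

*(ii) The number $2k$ in (i) cannot be lowered. For every $n\ge2k+2$, some such pair over $n$ nodes is not joined within $CG_{2k-1}$ by any sequence with step $n-2k-1$.*

*(iii) The class $CG_k$ satisfies Meek's conjecture with step $2kn$. Thus, $o(n)$ cannot be replaced with $O(n)$ in Theorem 2.*

*Proof.* For (ii), take the pair in Lemma 8, and apply the lemma to the first graph in the sequence that has more edges than $G$.

For (i) and (iii), let $\alpha$ be a chain consistent with $H$ whose blocks are the components of $H$. Method B3 of Peña (2011a, Figure 2) transforms $G$ into a subgraph of $H$ by edge additions, feasible splits and feasible mergings (Lemma 4 and the proof of Theorem 1 there). It maintains a chain $\beta$ consistent with the current graph, whose blocks are initially the components of $G$. While it processes a block $C$ of $\alpha$, it changes the graph and $\beta$ only in the following two ways.

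- Lines 6–7 take the leftmost block $K$ of $\beta$ that meets $C$ and, if $K\not\subseteq C$, replace it with $K\setminus C$ and $K\cap C$. The splits performed are within $K$, and every edge added has an end in $K$.
- Lines 10–11 take the leftmost block $L$ that meets $C$, which at that point is contained in $C$, and unite it with the next block $R$. The mergings performed are within $L\cup R$, and every edge added has an end in $L$. The algorithm then returns to line 3, where it selects $K=L\cup R$.

We claim that all the blocks of $\beta$ have at most $k$ nodes whenever line 8 is reached. The initial blocks satisfy this bound, and the first change only makes blocks smaller. After the second change, either $L\cup R\subseteq C$, or $L\cup R$ is replaced with $R\setminus C$ and a subset of $C$ before line 8 is reached again. The claim follows by induction.

Consequently, no block ever has more than $2k$ nodes, and neither does any component. Adding the remaining edges of $H$ one by one produces only subgraphs of $H$, which are in $CG_k$. This proves (i).

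The current graph is in $CG_k$ at the start and at every visit to line 8. Between two consecutive such moments, all the added edges have an end in one set of at most $2k$ nodes. So there are at most $2kn$ of them. Keeping only the graphs at these moments, followed by the final edge additions, proves (iii). ∎
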